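# No Polynomial-Time Algorithm Properly Learns Monotone Decision Trees from Random Examples, Assuming Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

O'Donnell and Servedio showed that monotone decision trees can be learned from random examples, to any constant accuracy, in polynomial time. The polynomial is the same for every $p$-biased distribution, but the hypothesis is not a decision tree. Assuming randomized Gap-ETH, we prove lower bounds for learners that must output a tree. They hold even if a target of size $s$ may be answered by a tree of size $s^\alpha$, for any fixed $\alpha<2$.

Under the uniform distribution, no such learner runs in time $\mathrm{poly}(n,s,1/\epsilon)$ using random examples. This answers the random-example form of a question of Blanc, Lange, Qiao and Tan.

At a fixed small error we obtain two separations between proper and improper learning. Under the $p$-biased distribution, for small constant $p$, the exponent of the running time must be $(1/p)^{\Omega(1)}$. Under the uniform distribution it must be $\Omega(\log\log\log s)$ if the learner uses at most $s^{c}\,\mathrm{poly}(n)$ examples, for a small constant $c$. That many examples suffice for improper learning in polynomial time.

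## 1 Introduction

### 1.1 Learning a tree by a tree.

A small decision tree can be read, checked and evaluated quickly. For this reason one often wants a learning algorithm to return a tree about as small as its target. Such an algorithm is called *proper*.

Proper learning has long been known to be hard when an adversary chooses the distribution of the examples [11, 1, 13, 14]. Bshouty [6] showed that it remains hard when the target is also monotone. These reductions write a hard combinatorial instance into the distribution, so they do not apply to product distributions.

### 1.2 Background: monotone targets under product distributions.

Product distributions and monotone targets together give an unusually tractable setting. O'Donnell and Servedio [16] learn any monotone function of decision tree size $s$ to error $\epsilon$, from random examples, in time $\mathrm{poly}(n,s^{1/\epsilon^2})$. Their Theorem 6 gives this bound under the $p$-biased distribution, with no dependence on $p$. The hypothesis is a Fourier polynomial.

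The known proper algorithms are slower. Blanc, Lange, Qiao and Tan [4] find a tree of size $s$ under the uniform distribution in time
$$\tilde O(n^2)\cdot(s/\epsilon)^{O(\log((\log s)/\epsilon))}.$$
Their algorithm is agnostic, and for monotone targets it needs only random examples. In [5] they ask for a proper algorithm running in time $\mathrm{poly}(n,s,1/\epsilon)$. As a milestone they propose the case of monotone targets, possibly from random examples alone.

We know of no earlier superpolynomial lower bound against general algorithms for this case. The usual obstacle to learning from random examples, a hidden junta, is absent, since the relevant variables of a monotone junta are easy to find.

### 1.3 The main hardness results.

All three theorems assume randomized Gap-ETH, which is stated in Section 2.3. The first concerns the question from [5].

**Theorem 1** *Assume Gap-ETH and fix $1\le\alpha<2$. There is a constant $c>0$ such that no algorithm does the following in time $(ns/\epsilon)^{(\log\log(s/\epsilon))^{c}}$: given $s$, $\epsilon$ and uniform random examples of a monotone $f$ with $DT(f)\le s$, output a decision tree of size at most $s^\alpha$ and error at most $\epsilon$. In particular, this cannot be done in time $\mathrm{poly}(n,s,1/\epsilon)$.*

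The proof uses a small $\epsilon$. The next theorem holds at constant accuracy, and shows that Theorem 6 of [16] has no proper counterpart. It applies to DNF hypotheses, and therefore also to decision trees and subcube partitions.

**Theorem 2** *Assume Gap-ETH and fix $1\le\alpha<2$. There are constants $\epsilon,c,p_0>0$ such that, for every fixed rational $0<p\le p_0$, no algorithm does the following in time $(ns)^{(1/p)^c}$: given $s$ and $p$-biased random examples of a monotone $f$ with $DT(f)\le s$, output a DNF with at most $s^\alpha$ terms and error at most $\epsilon$.*

Under the uniform distribution we obtain hardness at constant accuracy for two kinds of learner.

**Theorem 3** *Assume Gap-ETH and fix $1\le\alpha<2$. There are constants $\epsilon,c>0$ such that, under the uniform distribution, no algorithm running in time $(ns)^{c\log\log\log s}$ outputs a decision tree of size at most $s^\alpha$ and error at most $\epsilon$ in either of these settings:*

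*(a) the target is monotone with decision tree size at most $s$, and the algorithm uses at most $s^c\,\mathrm{poly}(n)$ random examples;*

*(b) the target is monotone and $s^{-c}$-close to a monotone function of decision tree size at most $s$, and the algorithm may use both random examples and membership queries.*

The obstacle in (a) is computational. Proposition 6 shows that $s^{o(1)}\log n$ examples suffice for improper learning in polynomial time, and for proper learning in time $\mathrm{poly}(n)\,s^{O(\log\log s)}$. Part (b) shows that the agnostic algorithm of [4] cannot be made polynomial, even for monotone targets and constant $\epsilon$.

### 1.4 The approach: a tree hidden in rare inputs.

We encode a hitting set instance in a monotone CNF $F$, replacing each vertex by an OR of many variables. A tree that knows a hitting set of size $k$ can usually evaluate $F$ by finding one 1 in each of $k$ blocks. Relating the size of a tree to the size of a hitting set by substitution is an idea of Alekhnovich and Razborov [2], used for learning in [1, 13].

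The function $F$ is not a legitimate target, because it may have no small tree. The main step is to modify it so that the tree may give up once its search has met too many zeros. Giving up in this way preserves monotonicity. It also gives a useful imbalance: with an allowance of $Ak$ zeros the tree has size $O(A)^k$, while it gives up with probability at most $2^ke^{-pAk/2}$.

For large $A$ this probability is below any prescribed inverse polynomial in the size. The modified function depends on the unknown hitting set, but the reduction can still generate examples for it by evaluating $F$. We then show that some path of any small, accurate hypothesis exhibits an approximate hitting set.

## 2 Preliminaries

### 2.1 Boolean functions and complexity measures.

Functions map $\{0,1\}^n$ to $\{0,1\}$, and $\log$ is to base two. The size of a decision tree is its number of leaves, and $DT(f)$ is the least size of a tree computing $f$. We assume without loss of generality that no path queries a variable twice.

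The 1-leaves of a tree form a DNF, as do the 1-cells of a subcube partition. The *positive set* of a term or a leaf is the set of variables that it fixes to 1.

### 2.2 Background: learning under product distributions.

Under the $p$-biased distribution each bit is 1 with probability $p$, independently. We write $\Pr_p$ for this measure and put $q=1-p$. Throughout, $p\le 1/2$.

A learner is given $n$, $s$ and $\epsilon$, and must succeed with probability at least $2/3$. Its error is measured under the distribution of its examples. A learner running in time $T$ draws at most $T$ examples.

### 2.3 The hardness assumption.

We use the following hypothesis of Dinur [8] and of Manurangsi and Raghavendra [15].

**Gap-ETH.** *There are constants $\delta,\gamma>0$ and an integer $D$ with the following property. Consider 3-CNF formulas $\varphi$ with $m$ clauses in which every variable occurs in at most $D$ clauses. No randomized algorithm running in time $2^{\delta m}$ distinguishes, with error at most $1/3$, between*

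* YES: *$\varphi$ is satisfiable;*
* NO: *every assignment falsifies at least $\gamma m$ clauses.*

The version with linearly many clauses implies this bounded-occurrence version, by the linear-size reduction of Papadimitriou and Yannakakis [17].

From now on $\alpha\in[1,2)$ is fixed, and we put
$$\theta=(2-\alpha)/2,\qquad\text{so that}\qquad 2-\theta=\alpha+\theta .$$
Asymptotic notation refers to $m\to\infty$, and $m$ is assumed to be large.

## 3 A monotone function with a hidden decision tree

### 3.1 Hitting sets.

We need hitting set instances whose optimum $k$ is much smaller than $m$. We obtain them by grouping clauses and applying a disperser, a method familiar from parameterized inapproximability [7].

**Lemma 1** *There are constants $t$ and $\beta\in(0,1)$, depending only on $\theta,\gamma,D$, and a randomized polynomial-time algorithm with the following property. Given $\varphi$ and an integer $1\le b\le\log m$, put*
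$$k=\lceil m/b\rceil,\qquad K=2^{tb},\qquad \Delta=tb.$$
*The algorithm outputs a hypergraph with $M$ edges, counted with multiplicity, where $m\le M\le tm$. Every edge has at most $K$ vertices, and every vertex lies in between $1$ and $\Delta$ edges. Moreover:*

1. *In the YES case, some set of $k$ vertices meets every edge.*
2. *In the NO case, with probability $1-o(1)$, every set of at most $(2-\theta)k$ vertices misses at least $\beta M$ edges.*

**Proof:** Partition the clauses into groups $G_1,\dots,G_k$ of size at most $b$. Note that $m\le bk\le2m$. Let $r=\lceil24/(\gamma\theta)\rceil$, choose independent random permutations $\pi_1,\dots,\pi_r$ of $[k]$, and define *bundles*
$$B_i=G_{\pi_1(i)}\cup\dots\cup G_{\pi_r(i)}.$$
The vertices are the pairs $(i,\sigma)$ in which $\sigma$ assigns the variables of $B_i$ and satisfies all its clauses. There are two kinds of edge.

* For each $i$, take $b$ copies of the set of all vertices $(i,\sigma)$.
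* For each variable $y$, and each ordered pair $i\ne j$ such that $y$ occurs in both $B_i$ and $B_j$, take
$$\{(i,\sigma):\sigma(y)=1\}\ \cup\ \{(j,\sigma):\sigma(y)=0\}.$$

A bundle has at most $3rb$ variables, and a variable occurs in at most $Dr$ bundles. Hence edges have size at most $2^{3rb+1}$, degrees are at most $b+3Dr^2b$, and $m\le M\le 2m+3D^2r^2m$. So $t=6D^2r^2$ suffices.

In the YES case, the restrictions of a satisfying assignment to the $k$ bundles meet every edge.

For the NO case, fix $I,J\subseteq[k]$ with $|I|\ge\theta k/2$ and $|J|\ge\gamma k/4$. The probability that every $\pi_a(I)$ is disjoint from $J$ is at most
$$(1-\gamma/4)^{r\theta k/2}\le e^{-3k}.$$
There are at most $4^k$ pairs $(I,J)$. So with probability $1-o(1)$, any $\theta k/2$ or more bundles together omit fewer than $\gamma k/4$ groups, and hence at most $\gamma m/2$ clauses. Assume that this holds.

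Let $U$ be a set of at most $(2-\theta)k$ vertices. Let $k_0$ and $k_1$ count the bundles having no vertex and exactly one vertex in $U$, respectively. Then $2k_0+k_1\ge\theta k$. If $k_0\ge\theta k/4$, then $U$ misses at least $\theta m/4$ edges of the first kind.

Otherwise $k_1\ge\theta k/2$, and each of these $k_1$ bundles has a unique assignment in $U$. Call a variable *disputed* if two of these assignments disagree on it. Each disputed variable accounts for a different missed edge of the second kind.

Give every undisputed variable of these bundles its agreed value, and set the other variables arbitrarily. A falsified clause must either be omitted by these bundles or contain a disputed variable. At least $\gamma m$ clauses are falsified, so at least $\gamma m/(2D)$ variables are disputed. We may therefore take $\beta=\min\{\theta/4,\gamma/(2D)\}/t$. ∎

### 3.2 The public function.

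We always take $b\ge8/\beta$, and we write $k'=\lfloor(2-\theta)k\rfloor$.

Given an integer $w\ge2K$, put $W=\lfloor w/(2K)\rfloor$, so that $W\ge w/(4K)$. Give each vertex $v$ an ordered *block* $X_v$ of $W$ new variables. Give each edge $e$ a set $Y_e$ of $w-W|e|$ new *private* variables. Define
$$C_e=Y_e\cup\bigcup_{v\in e}X_v,\qquad\qquad F(x)=\bigwedge_e\ \bigvee_{i\in C_e}x_i .$$
Thus $F$ is a monotone CNF on $n\le Mw$ variables. Each of its $M$ clauses has exactly $w$ variables, at least half of them private. Each clause shares variables with at most $K\Delta$ others. From now on, "clause" means a clause of $F$.

Call a set of variables *revealing* if it has size at most $k'$ and is disjoint from fewer than $\beta M/2$ clauses.

**Lemma 2** *In the NO case, with probability $1-o(1)$, there is no revealing set.*

**Proof:** Let $|P|\le k'$. The block variables in $P$ belong to at most $k'$ vertices, so by Lemma 1 they miss at least $\beta M$ clauses. The private variables in $P$ meet at most $2k\le4m/b\le\beta M/2$ clauses. ∎

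### 3.3 The hidden target.

**Lemma 3** *In the YES case, for every integer $Z\ge k$ there is a monotone function $f$ such that*
$$DT(f)\le\binom{Z+k+1}{k}(w+1)^{\Delta Z/W} \tag{1}$$
*and, for every $p$,*
$$\Pr_p[f\ne F]\ \le\ \Pr[\mathrm{Bin}(Z+k,p)<k]\ \le\ 2^ke^{-pZ/2}. \tag{2}$$

**Proof:** Let $U$ be a hitting set of size $k$. For $v\in U$, let $z_v(x)$ be the number of zeros before the first 1 in $X_v$, with $z_v(x)=W$ if the block is all zero. Define
$$f(x)=F(x)\wedge\Big[\sum_{v\in U}z_v(x)\le Z\Big].$$
Changing a 0 to a 1 cannot increase any $z_v$, so $f$ is monotone.

Our tree works in two stages. In the first it scans the blocks of $U$ in a fixed order, leaving each block at its first 1 or at its end. It outputs 0 as soon as it has seen $Z+1$ zeros in total. The numbers of zeros seen in the $k$ blocks determine the outcome of this stage, and they sum to at most $Z+1$. So there are at most $\binom{Z+k+1}{k}$ outcomes.

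If the tree has not halted, at most $Z/W$ blocks of $U$ were all zero. Since $U$ is a hitting set, every clause not yet satisfied contains one of these blocks. Hence at most $\Delta Z/W$ clauses remain. The second stage scans each of them for a 1, and each scan multiplies the number of leaves by at most $w+1$. This proves (1).

For (2), note that $f\neq F$ requires $\sum_v z_v>Z$. The sum is stochastically dominated by the number of zeros before the $k$th 1 in an infinite $p$-biased sequence. That number exceeds $Z$ exactly when the first $Z+k$ bits contain fewer than $k$ ones. Finally, if $B\sim\mathrm{Bin}(Z+k,p)$, then
$$\Pr[B<k]\le2^k\,\mathbf E[2^{-B}]=2^k(1-p/2)^{Z+k}\le 2^ke^{-pZ/2}. \qquad ∎$$

Each application will satisfy
$$K\Delta Z\log(w+1)=o(kw). \tag{3}$$
The second factor in (1) is then $2^{o(k)}$. If also $Z=Ak$ for an integer $A\ge5$, the first factor is at most $(e(A+2))^k\le(3.9A)^k$. In that case
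$$DT(f)\le(4A)^k. \tag{4}$$

### 3.4 The reduction.

All three theorems use the same procedure, with different parameters. Let $T$ be the claimed running time of the learner.

1. Construct $F$ from $\varphi$.
2. Run the learner for at most $T$ steps, labelling its examples by $F$.
3. Accept if some leaf or term of its output has a revealing positive set.

This takes time $\mathrm{poly}(m,w,T)$. By Lemma 2, a NO instance is accepted with probability $o(1)$, whatever the learner does.

In the YES case, suppose that the learner draws at most $N$ examples, and that
$$N\cdot\Pr_p[f\ne F]=o(1). \tag{5}$$
Then its run is within statistical distance $o(1)$ of a run on the legitimate target $f$. With probability at least $2/3-o(1)$ it therefore returns a small hypothesis that is accurate for $f$.

If every such hypothesis has a revealing positive set, then running the procedure twice decides the instance with error below $1/3$. This contradicts Gap-ETH whenever $\log T$ is at most a sufficiently small constant times $m$.

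## 4 Hardness under the uniform distribution

### 4.1 Small trees have a short path with few ones.

**Lemma 4** *Let $w=3H$, where $H\ge k'$ is an integer and $M2^{-2H}\le1/2$. Suppose that a decision tree $h$ has fewer than $\binom H{k'}$ leaves, and that $\Pr_{1/2}[h\ne F]<2^{-4H}$. Then some leaf of $h$ has a revealing positive set.*

**Proof:** There is a leaf of depth at most $H$ whose positive set $P$ has size at most $k'$. Otherwise the $\binom H{k'}$ answer sequences of length $H$ with exactly $k'$ ones would lead to distinct nodes at depth $H$, and $h$ would have too many leaves.

Condition on reaching this leaf. Every clause still has at least $2H$ free variables, so $F=1$ with probability at least $1-M2^{-2H}\ge1/2$. If $P$ missed some clause, then $F=0$ would have probability at least $2^{-w}$. Either label on the leaf would then contribute at least $2^{-H}2^{-w}=2^{-4H}$ to the error. So $P$ meets every clause. ∎

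### 4.2 Proof of Theorem 1.

Take $c=\theta/10$, and set
$$b=\Big\lfloor\frac{\log m}{2t}\Big\rfloor,\qquad a=\lfloor\sqrt b\rfloor,\qquad A=\lceil a^{1+\theta/4}\rceil,$$
$$H=ak,\qquad w=3H,\qquad Z=Ak,\qquad s=(4A)^k,\qquad\epsilon=2^{-5H}.$$

*The target is small.* We have $K\le\sqrt m$ and $k=\Theta(m/\log m)$, while $\Delta$, $Z/w$ and $\log(w+1)$ are all $O(\log m)$. So $w\ge2K$ and (3) holds. By (4), $DT(f)\le s$ in the YES case.

*The simulation is fast and faithful.* Since $n=\mathrm{poly}(m)$ and $\log s=o(H)$, we have $\log(ns/\epsilon)\le6H$. Since $a=\Theta(\sqrt{\log m})$, we also have
$$(\log\log(s/\epsilon))^c=O((\log m)^{\theta/10})=o(a^{\theta/4}).$$
Therefore $\log T=o(Z)$. This is $o(m)$, because $Z\le bk\le2m$. By (2), $\Pr_{1/2}[f\ne F]\le2^ke^{-Z/4}=2^{-\Omega(Z)}$. So (5) holds with $N=T$. Also $\Pr_{1/2}[f\ne F]\le\epsilon$, since $H=o(Z)$.

*The hypothesis is revealing.* A successful hypothesis disagrees with $F$ with probability at most $2\epsilon<2^{-4H}$. Its size is at most
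$$s^\alpha\le\big(64\,a^{\alpha+\theta/2}\big)^k.$$
On the other hand,
$$\binom H{k'}\ge(H/k')^{k'}\ge(a/2)^{(\alpha+\theta)k-1},$$
which is larger because $a\to\infty$. So Lemma 4 applies, and Section 3.4 completes the proof. ∎

## 5 Generalizations: constant accuracy and $p$-biased measures

Lemma 4 charges a single leaf for an exponentially small error. At constant accuracy we instead narrow the clauses until $F$ is roughly balanced, and charge all the short terms together.

### 5.1 Accurate DNFs contain a revealing term.

Throughout this section, $w$ is the least integer with $q^w\le1/(2M)$. Thus
$$1/4\le Mq^w\le1/2.$$
Call a term *long* if its positive set has size greater than $k'$, and *short* otherwise.

**Lemma 5** *Suppose that $K\Delta\le\sqrt M/2$. Let $h$ be a DNF with $\Pr_p[h\ne F]\le\beta^2/2048$, and suppose that a $p$-biased input satisfies some long term of $h$ with probability at most $1/8$. Then some term of $h$ has a revealing positive set.*

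**Proof:** Let $R(x)$ be the number of clauses falsified by $x$. Then $\mathbf E[R]\le1/2$, so $\Pr_p[F=1]\ge1/2$. Any two distinct clauses together contain at least $3w/2$ variables. Separating equal, disjoint and overlapping pairs of clauses gives
$$\mathbf E[R^2]\le Mq^w+(Mq^w)^2+MK\Delta\,q^{3w/2}\le1 .$$

Let $\mathcal A$ be the set of inputs that satisfy a short term of $h$. Then
$$\Pr_p[\mathcal A]\ge\frac12-\frac{\beta^2}{2048}-\frac18\ge\frac14 .$$

Suppose that no term has a revealing positive set. Write $x^e$ for $x$ with all variables of $C_e$ set to 0. If $x$ satisfies a short term, then at least $\beta M/2$ clauses $C_e$ are disjoint from that term's positive set. For each of these clauses, $x^e$ satisfies the same term.

The input $x^e$ is distributed as a $p$-biased input conditioned on falsifying $C_e$. Hence
$$\mathbf E[\mathbf 1_{\mathcal A}R]=q^w\sum_e\Pr_p[x^e\in\mathcal A]\ \ge\ q^w\cdot\frac{\beta M}2\cdot\Pr_p[\mathcal A]\ \ge\ \frac\beta{32}.$$
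By Cauchy–Schwarz, $\Pr_p[x\in\mathcal A\text{ and }R(x)\ge1]\ge\beta^2/1024$. On this event $h=1$ and $F=0$, which contradicts the assumed error bound. ∎

In both proofs below we take $\epsilon=\beta^2/4096$. This constant does not depend on $p$ or $b$.

### 5.2 Proof of Theorem 2.

Take $c=\theta/8$, and set
$$A=\lceil p^{-1-\theta/4}\rceil,\qquad Z=Ak,\qquad s=(4A)^k .$$
Let $b$ be a large constant, chosen after $p$. Then $K$, $\Delta$ and $A$ are constants, while $w=\Theta(\log m)$. So $w\ge2K$, $K\Delta\le\sqrt M/2$, and (3) holds. For small $p$ we have $A\ge5$, so (4) gives $DT(f)\le s$ in the YES case.

Since $n\le s$, the running time satisfies
$$\log T\le2p^{-\theta/8}\log(4A)\cdot k .$$
By the choice of $b$, this is as small a constant multiple of $m$ as we wish. By (2),
$$\Pr_p[f\ne F]\le2^k\exp(-p^{-\theta/4}k/2).$$
As $p\to0$, the quantity $p^{-\theta/4}$ outgrows $p^{-\theta/8}\log(4A)$. So (5) holds with $N=T$ once $p_0$ is small enough.

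A successful hypothesis has error at most $\epsilon+o(1)\le\beta^2/2048$ against $F$. A long term is satisfied with probability at most $p^{(\alpha+\theta)k}$. So the probability of satisfying any long term is at most
$$s^\alpha p^{(\alpha+\theta)k}\le\big(64\,p^{\theta/2}\big)^k=o(1),$$
again for small $p_0$. Lemma 5 and Section 3.4 complete the proof. ∎

### 5.3 Proof of Theorem 3.

Now $p=1/2$. Put $\eta=\theta/4$, and set
$$b=\Big\lfloor\frac{\log\log m}{2t}\Big\rfloor,\qquad Z=\lceil(1+\eta)k\rceil,\qquad s=2^{\lceil(2+2\eta)k\rceil}.$$
Here $K\le\sqrt{\log m}$, $\Delta=O(\log\log m)$ and $w=\Theta(\log m)$. So $w\ge2K$, $K\Delta\le\sqrt M/2$, and (3) holds. In the YES case, (1) gives $DT(f)\le2^{Z+k+o(k)}\le s$.

By the first inequality of (2) and Hoeffding's inequality,
$$\Pr_{1/2}[f\ne F]\le\exp\Big(-\frac{(Z-k)^2}{2(Z+k)}\Big)\le e^{-\eta^2k/6}\le s^{-2c}$$
for a small enough constant $c$. Also $\log\log\log s=O(b)$, so $\log T=O(c\,bk)=O(cm)$. This is small enough for Section 3.4 if $c$ is small.

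In setting (a), condition (5) holds because $n=s^{o(1)}$. In setting (b), $F$ is itself a legitimate target in the YES case, and the reduction answers membership queries by evaluating $F$. In both settings a successful hypothesis $h$ has error at most $\beta^2/2048$ against $F$.

It remains to bound the probability of a long term. Let $\ell=\lceil\alpha\log s\rceil+4$. The leaves of $h$ deeper than $\ell$ have total probability at most $s^\alpha2^{-\ell}\le1/16$.

The answers along a random path are independent fair bits; extend them by fresh bits if the path ends early. The expected number of ones among the first $\ell$ answers is
$$\ell/2\le(\alpha+\theta/2)k+4,$$
whereas $k'\ge(\alpha+\theta)k-1$. By Hoeffding's inequality, more than $k'$ of these answers are ones with probability $o(1)$. So a long term is satisfied with probability at most $1/8$. Lemma 5 and Section 3.4 complete the proof. ∎

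### 5.4 Few examples suffice.

The next statement combines known results to show that the sample bound in Theorem 3(a) is generous.

**Proposition 6** *Fix $\epsilon>0$. Monotone functions of decision tree size at most $s$ can be learned to error $\epsilon$ from $s^{o(1)}\log n$ uniform random examples. This can be done improperly in time $\mathrm{poly}(n,s)$, and by a tree of size $s$ in time $\mathrm{poly}(n)\,s^{O(\log\log s)}$.*

**Proof:** View $f$ as $\pm1$-valued. By [16, Theorems 3 and 5], its average sensitivity satisfies $\mathrm I(f)\le\sqrt{\log s}$, and all but $\epsilon$ of its Fourier weight lies on a family $\mathcal S$ of $s^{O(1/\epsilon^2)}$ sets. The family is found by estimating the $n$ influences to within $2^{-O(\sqrt{\log s}/\epsilon)}$. This takes $s^{o(1)}\log n$ examples.

Kelman, Kindler, Lifshitz, Minzer and Safra [12] prove the following. If $J=\mathrm I(f)/\mathrm{Var}(f)$, then the nonconstant Fourier coefficients of magnitude below $2^{-C_\epsilon J\log(1+J)}$ have total weight at most $\epsilon\,\mathrm{Var}(f)$. We apply this when $\mathrm{Var}(f)\ge\epsilon$; otherwise the nonconstant coefficients have total weight below $\epsilon$. In both cases there is a threshold $\tau=s^{-o(1)}$, depending only on $s$ and $\epsilon$, such that the coefficients of magnitude below $\tau$ have total weight $O(\epsilon)$.

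Estimate every coefficient in $\mathcal S$ to within $\epsilon\tau/4$, using $O(\log|\mathcal S|/(\epsilon\tau)^2)=s^{o(1)}$ examples. Keep the estimates of magnitude at least $\tau/2$. By Parseval's identity at most $16/\tau^2$ are kept. The resulting polynomial therefore has squared error $O(\epsilon)$, and its sign $g$ has error $O(\epsilon)$.

For a proper hypothesis, use [4, Theorem 1]. Given queries to a function that is $\mathrm{opt}$-close to a tree of size $s$, it returns a tree of size $s$ with error at most $\mathrm{opt}+\epsilon$, in the time displayed in Section 1.2. Apply it to $g$, and rescale $\epsilon$. ∎

## 6 Extension to stronger learners?

Three cases are not covered by our theorems.

**Membership queries to an exact tree.** The simulation works because the learner never sees an input on which $f$ and $F$ differ. A learner with membership queries can look for one. Indeed, Theorem 2 is false for DNF hypotheses if queries are allowed: a monotone tree of size $s$ has at most $s$ minterms, and Angluin's algorithm [3] learns it by a DNF of minterms in polynomial time. Whether queries allow polynomial-time learning by a *tree* of size $s$ remains open for monotone targets.

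**Hypotheses of size $s^2$ or more.** The restriction $\alpha<2$ comes from Lemma 1, whose analysis says nothing about a bundle that has two assignments in $U$. Gaps for covering problems can be made much larger [10]. Our argument, however, also needs the optimum $k$ to be a small fraction of $m$.

**Uniform examples at constant accuracy, with no limit on their number.** To hide $f$ from $s^C$ examples, we use an allowance $Z$ that grows with $C$. Under the uniform distribution this makes $s$ exceed the size of an accurate tree for $F$ by a growing power, which overwhelms a gap of two. Theorem 1 avoids this by asking for high accuracy, Theorem 2 by using a bias, and Theorem 3(a) by limiting the sample.

## 7 Conclusion

Assuming Gap-ETH, monotonicity and a product distribution do not suffice for proper learning of decision trees from random examples in polynomial time. In the settings of Theorems 2 and 3(a), the difficulty lies entirely in producing the tree, since an accurate predictor can be found in polynomial time.

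In those of Theorem 3, the best exponent for finding a tree of size $s$ lies between $\Omega(\log\log\log s)$ and $O(\log\log s)$. It would be interesting to determine it. At inverse-polynomial accuracy there is a wider gap, between Theorem 1 and the logarithmic exponents of [4, 9].
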